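# Convergence of the Distributed EM Algorithm Under Arbitrary Delays: A Theorem for Almost Every Data Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Distributed EM (DEM) algorithm of Srivastava, DePalma and Liu performs its M step as soon as a fraction of the workers have reported. Their convergence theorem allows any order of reports, but it assumes properties of the stationary points and of the iterates. We show that discrete stationary points and vanishing steps do not in fact ensure convergence. Later theorems assume concavity or restrict the order of reports, and we prove convergence without either condition. Our result covers a class of analytic models that includes linear mixed-effects models with continuous covariates, multivariate $t$ models, and Gaussian mixtures. For almost every data set with enough samples per worker, every DEM sequence that stays in a compact set converges to a stationary point, provided that each worker reports infinitely often. The exceptional data sets depend neither on the starting point nor on the order of reports. Convergence also holds for an extension of DEM that uses late reports. For DEM with identically distributed samples, convergence is geometric in the number of rounds of reports, however long the rounds are.

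## 1 Introduction

Distributed versions of the EM algorithm (Dempster et al., 1977) are most useful when they do not wait for slow machines. The DEM algorithm (Srivastava et al., 2018) stores the latest E step of each of $K$ workers and updates the parameter once a $\gamma$-fraction of them have reported. The order of reports is set by the computing environment and may depend on the data and the iterates. Our goal is a convergence theorem that holds for all such orders at once.

Theorem 4.2 of Srivastava et al. (2018) adapts the theory of Wu (1983) and asks only that each worker report infinitely often. It asserts convergence in two cases. In the first, the limiting level of the objective contains exactly one stationary point. In the second, the stationary points at that level are discrete and the steps tend to zero. These conditions are hard to check, and Section 2 shows that the second is insufficient.

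Other results for nonconcave likelihoods restrict the order of reports. Gunawardana and Byrne (2005) treat the incremental EM of Neal and Hinton (1998) in a fixed order. Mairal (2015) and Karimi et al. (2019) obtain stationarity guarantees under uniform random sampling. The closest result on convergence of the whole sequence is that of Latafat et al. (2022) for Bregman Finito/MISO. It uses the Kurdyka–Łojasiewicz inequality and requires every index to appear in every window of a fixed length. Recent work on block methods replaces such windows by random selection (arXiv:2612.27491).

Arbitrary delays are allowed when the problem has more structure. Bertsekas and Tsitsiklis (1989) use contraction or monotonicity. Mishchenko et al. (2020) and Chraibi et al. (2024) use convexity and measure progress in rounds. Most likelihoods fitted by EM have none of these properties globally.

We leave the order unrestricted and exclude a null set of data instead. DEM can fail to converge only if it has a *ridge*, a continuum of fixed points that appears when some workers are frozen. Making the stationary points of the likelihood nondegenerate does not remove ridges, because the order of reports can tune the frozen E steps. Our main result, Theorem 4.2, shows that for almost every data set no values of the frozen E steps create a ridge. Theorem 4.3 adds rates of convergence. To our knowledge, these are the first results that give convergence of DEM in such models for every order of reports.

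Several of our tools come from elsewhere. Hendrickx and Gerencsér (2023) classify the limit points of coordinate-wise descent trajectories by their vanishing partial derivatives, and Theorem 4.1 uses an argument of that type. Lemma S1 is a version of the dimension count of Sontag (2002), and Lemma S2 is parametric transversality. The induction in Lemma S4 follows the one used for products of projections (Meshulam, 1996; Güntürk and Thao, 2023). The main new step compares the values of the objective at more points of a ridge than the frozen workers have free parameters.

## 2 Motivating example: a DEM sequence that does not converge

Let $K\ge3$ and $\theta\in\mathbb R$. Let $\chi$ be a $C^2$ piecewise polynomial, with finitely many pieces, that equals 1 on $[-2,2]$ and 0 outside $(-3,3)$. For a constant $\omega>0$, define

$$\mu_1=(\theta-1)\chi,\qquad \mu_2=(\theta+1)\chi,\qquad \mu_k=\{\omega/(K-2)\}^{1/2}\,\theta\quad(k\ge3),$$

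$$\mathcal L(\theta)=\theta/16+(\mu_1^2+\mu_2^2)/2-(|\theta|-3)_+^3 .$$

Worker $k$ observes a success in a Bernoulli trial with success probability $c\exp\{\mathcal L(\theta)/K\}$, where $c>0$ is small. Its missing datum is an independent $N(\mu_k(\theta),1)$ variable. The log likelihood is $\mathcal L$ up to a constant, and it has finitely many stationary points.

**Proposition 2.1.** *Let $\omega$ be large and $\theta_0=-3$. There is an order of reports in which workers $3,\dots,K$ report at every iteration and workers 1 and 2 report infinitely often, with the following properties. The changes in $\theta_t$ and in the stored conditional means tend to zero, and every point of $[-3/4,3/4]$ is a limit point of $\theta_t$.*

Let the distribution of the missing data range over products of normal laws with unit variance. Then all six assumptions of Srivastava et al. (2018) hold, for any $\gamma\le1-2/K$, yet neither $\theta_t$ nor $\mathcal L(\theta_t)$ converges. The second part of their Theorem 4.2 and the last claim of their Theorem 4.1 therefore need a further hypothesis. Wu's argument requires strict ascent at every nonstationary state, which fails when the reporting workers are already up to date.

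## 3 Basic setup

The independent samples $z=(z_1,\dots,z_n)$ are divided among $K\ge2$ workers according to index sets $I_1,\dots,I_K$. Let $\ell_i(z_i,\theta)$ be the log density of sample $i$, and set $\mathcal L_k=\sum_{i\in I_k}\ell_i$ and $\mathcal L=\sum_k\mathcal L_k$. Let $h_k(\cdot\mid\theta)$ be the conditional density of the missing data of worker $k$ given its observed data. Define

$$\Delta_k(a,\theta)=\mathrm{KL}\{h_k(\cdot\mid a),h_k(\cdot\mid\theta)\},\qquad F_k(a,\theta)=\mathcal L_k(\theta)-\Delta_k(a,\theta).$$

The function $F_k(a,\cdot)$ is the usual $Q_k(\cdot\mid a)$, shifted so that $F_k(a,a)=\mathcal L_k(a)$. We call the point $a_k$ at which the stored E step of worker $k$ was computed its *anchor*. For $\mathbf a=(a_1,\dots,a_K)$, the objective of Neal and Hinton (1998) is $F(\mathbf a,\theta)=\sum_kF_k(a_k,\theta)$.

**Scheme 1 (DEM).** Set $a_{0,k}=\theta_0$ for all $k$, and repeat for $t=0,1,\dots$

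(a) A nonempty set $U_t$ of workers reports. Set $a_{t+1,k}=\theta_t$ for $k\in U_t$, and keep the other anchors.

(b) Set $\theta_{t+1}=\arg\max_\theta F(\mathbf a_{t+1},\theta)$.

The sets $U_t$ are arbitrary, so every $\gamma$ is covered. Scheme 1 discards E steps that miss an M step, and Srivastava et al. (2018) ask for an extension that uses them. We propose the following one.

**Scheme 2 (DEM with late reports).** In step (a), worker $k\in U_t$ reports $F_k(a',\cdot)$, where $a'=\theta_\sigma$ for some $\sigma\le t$. The index $\sigma$ is no earlier than the iteration of that worker's previous report. The manager accepts the report, setting $a_{t+1,k}=a'$, if

$$F_k(a',\theta_t)-F_k(a_{t,k},\theta_t)\ \ge\ \tfrac12\{F_k(a',a')-F_k(a_{t,k},a')\}. \tag{1}$$

Otherwise it keeps the old anchor. Step (b) is unchanged.

The manager can check (1) without the data. The right side equals $\frac12\Delta_k(a_{t,k},a')$, so a report with $\sigma=t$ is always accepted. Thus Scheme 1 is a special case of Scheme 2.

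## 4 Convergence theory of DEM

### 4.1 Notation and background

Write $\mathcal F_t=F(\mathbf a_t,\theta_t)$. Gradients are in $\theta$ unless marked otherwise. If only the workers in a set $S$ are active, DEM seeks to maximize

$$G_{S,\mathbf a}(\theta)=\mathcal L(\theta)-\sum_{k\notin S}\Delta_k(a_k,\theta).$$

We call $\theta$ an *$(S,\mathbf a)$-fixed point* if it maximizes $\sum_{k\in S}F_k(\theta,\cdot)+\sum_{k\notin S}F_k(a_k,\cdot)$. Since $\Delta_k(\theta,\cdot)$ is minimal at $\theta$, such a point satisfies $\nabla G_{S,\mathbf a}(\theta)=0$. When $S$ contains all workers, these are the fixed points of EM, and they are stationary for $\mathcal L$.

A *ridge* is a compact connected set, with more than one point, of $(S,\mathbf a)$-fixed points for a single pair $(S,\mathbf a)$, on which $G_{S,\mathbf a}$ is constant.

A set $E$ of parameters is *exponential* if, for some $i$, the functions $\ell_i(\cdot,\theta)$, $\theta\in E$, span a finite-dimensional space. This means that $E$ indexes part of an exponential family for the observed data.

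### 4.2 Convergence of the DEM sequence

We use the following assumptions.

1. The parameter space $\Theta\subset\mathbb R^P$ is open. Each $\mathcal L_k$ and $\Delta_k$ is finite, continuous, and differentiable in $\theta$.
2. For every $\mathbf a\in\Theta^K$, the function $F(\mathbf a,\cdot)$ has at most one maximizer.
3. The iterates are defined and stay in a compact set $\Theta_0\subset\Theta$.
4. Every worker reports infinitely often.
5. Sample $i$ takes values in a connected open Euclidean set $\mathcal Z_i$, and $\ell_i$ is real analytic on $\mathcal Z_i\times\Theta$. Each $\Delta_k$ is $C^\infty$ jointly in $(z,a,\theta)$.
6. For every $(S,\mathbf a)$, an exponential set contains at most countably many $(S,\mathbf a)$-fixed points.

Both schemes satisfy $\mathcal L(\theta_t)\ge\mathcal F_t\ge\mathcal L(\theta_0)$, so Assumption 3 follows from the compactness assumptions of Srivastava et al. (2018). Assumption 4 is theirs as well. Assumption 6 holds whenever exponential sets are countable, and Section 5 verifies it in three standard models. In statements about almost every data set, the assumptions that depend on the data need only hold for almost every $z$.

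The first theorem reduces convergence to the absence of ridges.

**Theorem 4.1.** *Fix the data. Suppose that Assumptions 1 and 2 hold and that the compact set $\Theta_0$ contains no ridge.*

1. *For every $\epsilon>0$ there is $\delta>0$ such that every sequence of Scheme 2 in $\Theta_0$ satisfies $\|\theta_u-\theta_s\|<\epsilon$ whenever $1\le s\le u$ and $\mathcal F_u-\mathcal F_s\le\delta$.*
2. *Under Assumptions 3 and 4, $\theta_t$ converges to a fixed point $\hat\theta$ of EM. Moreover, $\mathcal F_t\to\mathcal L(\hat\theta)$ and $\Delta_k(a_{t,k},\hat\theta)\to0$ for every $k$.*

Let $d$ count the free parameters of the frozen workers. We can always take $d=P(K-1)$. A smaller value is available when the complete data follow a curved exponential family, so that

$$Q_k(\theta\mid a)=s_k(a,z)^T\phi(\theta)-\psi_k(\theta)+\text{terms free of }\theta .$$

Here $\phi$ is smooth and free of the data, and $\psi_k$ is a smooth function of $\theta$ and the data of worker $k$. In this case we can take $d\ge1$ to be the dimension of $\phi$.

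**Theorem 4.2 (main theorem).** *Suppose that Assumptions 1, 2, 5 and 6 hold and that every worker has at least $(d+2)(P+1)$ samples. Then, outside one Lebesgue null set of data, there are no ridges. For such data, every sequence of Scheme 1 or Scheme 2 that satisfies Assumptions 3 and 4 converges to a stationary point $\hat\theta$ of $\mathcal L$, and the stored conditional distributions converge in total variation to $h_k(\cdot\mid\hat\theta)$.*

The theorem assumes nothing about the stationary points of $\mathcal L$, the steps, or the growth of the delays. The starting point, the order of reports and the delays may all be chosen by an adversary who knows the data. If the data have any joint density, the conclusion holds with probability one, even when the model is misspecified. All proofs are in the supplementary material.

### 4.3 Rate of convergence of DEM

No rate in $t$ is possible under Assumption 4, so we count rounds. Set $r_0=0$, and let $r_{j+1}$ be the smallest $u$ such that every worker reports at some iteration in $[r_j,u)$. Let $R(t)=\max\{j:r_j\le t\}$. Define the observed, missing and complete information matrices at $\theta$ by

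$$i_{\rm obs}=-\nabla^2\mathcal L(\theta),\qquad i_{{\rm mis},k}=\nabla^2\Delta_k(a,\theta)\big|_{a=\theta}\succeq0,\qquad i_{\rm com}=i_{\rm obs}+\sum_ki_{{\rm mis},k}.$$

We add one standard regularity condition.

7. Each sample has a finite, positive definite Fisher information $\mathcal I_i(\theta)$, with $\mathbb E_\theta\nabla\ell_i=0$ and $\mathbb E_\theta\nabla^2\ell_i=-\mathcal I_i(\theta)$. The Hessian of $F(\mathbf a,\cdot)$ is nonsingular at any maximizer.

**Theorem 4.3.** *Suppose that the conditions of Theorem 4.2 and Assumption 7 hold. For almost every data set, every sequence of Scheme 1 that satisfies Assumptions 3 and 4 has the following properties.*

1. *If the limit $\hat\theta$ is a local maximum, or if the samples are identically distributed under the model, then $\sum_t\|\theta_{t+1}-\theta_t\|<\infty$ and*

$$\limsup_{t\to\infty}\|\theta_t-\hat\theta\|^{1/R(t)}\le\min\Big\{\rho,\ \sum_k\lambda_{\max}(i_{\rm com}^{-1}i_{{\rm mis},k})\Big\}. \tag{2}$$

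   *The matrices are evaluated at $\hat\theta$, $\lambda_{\max}$ is the largest eigenvalue, and $\rho<1$ depends only on the partitioned data and $\hat\theta$.*

2. *If the samples are identically distributed under the model and $0<\epsilon\le1/2$, then at most $C\log(1/\epsilon)$ rounds contain an iterate farther than $\epsilon$ from the stationary points of $\mathcal L$. The constant $C$ depends only on the partitioned data and $\Theta_0$.*

The second part is a global bound, uniform over starting points and orders of reports. When the matrices $i_{{\rm mis},k}$ are proportional, the sum in (2) equals the classical rate of EM. In that case a round of DEM is asymptotically at least as effective as an iteration of EM, in every order.

## 5 Applications

**Linear mixed-effects models.** Sample $i$ consists of its covariates and a response

$$y_i=X_i\beta+Z_ib_i+e_i,\qquad b_i\sim N_q(0,\tau^2D),\qquad e_i\sim N_{n_i}(0,\tau^2I),$$

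where $D$ is positive definite and $b_i$ is missing. The matrices $X_i$ and $Z_i$ are fixed selections of columns of one covariate matrix, and they may share columns. The entries of that matrix range over $\mathbb R$, except for an optional intercept column. If $Z_i$ contains the intercept, we require $q\ge2$ and $n_i\ge2$. The sizes $n_i$ may differ, and the samples are identically distributed when they are equal.

**Multivariate $t$ models.** The location $\mu$ and scatter $\Sigma$ are unknown, the degrees of freedom $\nu$ are known, and the gamma weights are missing.

**Gaussian mixtures.** There are $J$ components in $\mathbb R^p$, and the labels are missing. The space $\Theta$ consists of all mixtures with positive weights, positive definite covariances, and pairwise distinct components.

**Proposition 5.1.** *These three models satisfy Assumptions 1, 2 and 5–7 with $d\le P+1$. Theorems 4.2 and 4.3 therefore apply when each worker has at least $(P+1)(P+3)$ samples, for any number of workers.*

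## 6 Discussion

The example in Section 2 needs an exact cancellation between the likelihood and the frozen E steps. Theorem 4.2 shows that generic data rule out every such cancellation once a worker holds enough samples.

The results have limits. Compactness is assumed, as in Srivastava et al. (2018), so sequences that approach a singular covariance or merge mixture components are excluded. The M step is exact, the limit may be a saddle point, and the constants $\rho$ and $C$ are not explicit. Theorem 4.2 does not cover discrete data or fixed designs, where ridges must be excluded in another way before Theorem 4.1 applies. We have not proved a rate for Scheme 2.

---

# Supplementary Material

## 1 Proofs of the theorems in Sections 4.2 and 4.3

### 1.1 Proof of Theorem 4.1

The acceptance rule (1) gives

$$\mathcal F_{t+1}-\mathcal F_t\ge\{F(\mathbf a_{t+1},\theta_{t+1})-F(\mathbf a_{t+1},\theta_t)\}+\tfrac12\sum_k\Delta_k(a_{t,k},a_{t+1,k}), \tag{3}$$

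and both terms are nonnegative. Hence $\mathcal F_t$ is nondecreasing and $\mathcal L(\theta_0)\le\mathcal F_t\le\mathcal L(\theta_t)$.

Write $a\sim_ka'$ if $\Delta_k(a,a')=0$. This says that the two conditional distributions agree. It is therefore an equivalence relation, and it implies $\Delta_k(a,\cdot)=\Delta_k(a',\cdot)$.

Suppose that part 1 fails for some $\epsilon$. Then there are sequences $(\mathbf a^j_t,\theta^j_t)$ and times $1\le s_j\le u_j$ with

$$\mathcal F^j_{u_j}-\mathcal F^j_{s_j}\to0,\qquad\|\theta^j_{u_j}-\theta^j_{s_j}\|\ge\epsilon .$$

All anchors are iterates, so they lie in $\Theta_0$. Passing to a subsequence, assume that $\theta^j_{s_j}\to\theta^\circ$ and $\mathcal F^j_{s_j}\to F^\circ$.

*The steps vanish.* Take any subsequential limit $(\mathbf a,\theta,\theta')$ of $(\mathbf a^j_{t+1},\theta^j_t,\theta^j_{t+1})$ with $s_j\le t=t(j)<u_j$. By continuity, $\theta'$ maximizes $F(\mathbf a,\cdot)$. By (3), $F(\mathbf a,\theta)=F(\mathbf a,\theta')$, so Assumption 2 gives $\theta=\theta'$. The largest step between $s_j$ and $u_j$ thus tends to zero.

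*Choice of a limit point.* Let $\Omega$ be the set of subsequential limits $(\mathbf a,\theta)$ of states with times in $[s_j,u_j]$ that satisfy $\|\theta-\theta^\circ\|<\epsilon$. It is nonempty. At each of its points, $\theta$ maximizes $F(\mathbf a,\cdot)$ and $F(\mathbf a,\theta)=F^\circ$.

Choose $(\mathbf a^*,\theta^*)\in\Omega$ for which $S=\{k:a_k^*\sim_k\theta^*\}$ has the fewest elements. Pass to a subsequence with $(\mathbf a^j_{t_j},\theta^j_{t_j})\to(\mathbf a^*,\theta^*)$. Choose a closed ball $B\subset\Theta$ of positive radius around $\theta^*$ on which $\|\theta-\theta^\circ\|<\epsilon$ and $\Delta_k(a_k^*,\theta)>0$ for all $k\notin S$. For large $j$ we have $\theta^j_{t_j}\in B$ and $\theta^j_{u_j}\notin B$. Let $v_j+1$ be the first time after $t_j$ at which the iterate is outside $B$.

*The workers outside $S$ are frozen in the limit.* We claim that for large $j$, each $k\notin S$ has at most one report accepted during $[t_j,v_j)$. Otherwise, along a subsequence, its first two accepted anchors converge to points $a'$ and $a''$. By (3), $a_k^*\sim_ka'\sim_ka''$. The second report was computed at an iterate with index in $[t_j,v_j]$, so $a''\in B$. This contradicts the choice of $B$.

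Let $(\mathbf a,\theta)$ be any subsequential limit of states with times in $[t_j,v_j]$. It belongs to $\Omega$, and $\theta\in B$. The claim and (3) give $a_k\sim_ka_k^*$ for $k\notin S$, so $\{k:a_k\sim_k\theta\}\subset S$. By minimality these two sets are equal. Therefore $\theta$ is an $(S,\mathbf a^*)$-fixed point and $G_{S,\mathbf a^*}(\theta)=F^\circ$.

*A ridge appears.* Along a subsequence, the sets $\{\theta^j_t:t_j\le t\le v_j\}$ converge in the Hausdorff metric to a compact set $\Gamma\subset B\cap\Theta_0$ containing $\theta^*$. Because the steps vanish, $\Gamma$ meets the boundary of $B$. For the same reason, it cannot be split into two nonempty compact sets at positive distance. By the preceding paragraph $\Gamma$ is a ridge, a contradiction. This proves part 1.

For part 2, $\mathcal F_t$ converges, so part 1 shows that $\theta_t$ converges to some $\hat\theta$. Fix $k$. The points $a'$ used in its reports tend to $\hat\theta$, because their indices tend to infinity.

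Suppose that along a subsequence of its reporting times, $a_{t,k}\to a$ with $\Delta_k(a,\hat\theta)=c>0$. The two sides of (1) tend to $c$ and $c/2$, so these reports are eventually accepted. Then $\Delta_k(a_{t,k},a_{t+1,k})\to c$, contradicting (3).

Hence $\Delta_k(a_{t,k},\hat\theta)\to0$ along the reporting times. The same holds for all $t$, since the anchor does not change until the next report. It follows that $\mathcal F_t\to\mathcal L(\hat\theta)$. Taking a subsequential limit in the M step shows that $\hat\theta$ is a fixed point of EM. ∎

### 1.2 Proof of Theorem 4.2

**Lemma S1.** *Let $W\subset\mathbb R^r$ be open, let $I$ be a set of more than $r$ sample indices, and let $f_i:W\times\mathcal Z_i\to\mathbb R$ be analytic for $i\in I$. For almost every $z$, there is no $w\in W$ such that, for all $i\in I$, the function $f_i(w,\cdot)$ is nonconstant and $\nabla_{z_i}f_i(w,z_i)=0$.*

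*Proof.* Consider such a pair $(w,z)$. By analyticity and connectedness, $f_i(w,\cdot)$ has a nonzero partial derivative at $z_i$ of some least positive order, and this order is at least two. So some partial derivative $\varphi_i$ of $f_i$ in $z_i$ satisfies

$$\varphi_i(w,z_i)=0,\qquad\nabla_{z_i}\varphi_i(w,z_i)\ne0 .$$

Fix one of the countably many choices of $(\varphi_i)_{i\in I}$. The gradients involve disjoint blocks of $z$, so these conditions define a submanifold of codimension $|I|$. Its dimension is $r+\dim z-|I|<\dim z$, and its projection to the data space is null. ∎

**Lemma S2.** *Let $\Psi(z,w)$ be a $C^\infty$ map from an open set to $\mathbb R^M$. For almost every $z$, every $w$ with $\Psi(z,w)=0$ and $\operatorname{rank}D_w\Psi<M$ also has $\operatorname{rank}D_z\Psi<M$.*

*Proof.* The zeros at which $D_z\Psi$ has rank $M$ form a manifold. At a regular point of its projection to $z$, the range of $D_z\Psi$ is contained in that of $D_w\Psi$, so $D_w\Psi$ has rank $M$. Every $z$ that violates the conclusion is therefore a critical value of the projection. The critical values of a $C^\infty$ map are null by Sard's theorem. ∎

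We now prove the theorem. A ridge with $S=\emptyset$ is impossible by Assumption 2. Fix one of the finitely many nonempty sets $S$, and let $I$ be the index set of one worker in $S$.

Up to a term free of $\theta$, we can write

$$G_{S,\mathbf a}(\theta)=\sum_{k\in S}\mathcal L_k(\theta)+H(\theta,\xi).$$

Here $H$ is smooth in $\theta$, $\xi$ and the data of the workers outside $S$, and $\xi$ ranges over an open set of dimension at most $d$. In general $\xi=(a_k)_{k\notin S}$. In the exponential family case $\xi=\sum_{k\notin S}s_k(a_k,z)$. In both cases we treat $\xi$ as a free variable and denote the right side by $G(\theta;z,\xi)$.

Apply Lemma S2 with $M=d+1$, $w=(\xi,\vartheta_0,\dots,\vartheta_{d+1})$ and

$$\Psi_j=G(\vartheta_j;z,\xi)-G(\vartheta_0;z,\xi),\qquad j=1,\dots,d+1 .$$

Apply Lemma S1 to

$$f_i=\sum_{j=1}^{d+1}c_j\{\ell_i(\cdot,\vartheta_j)-\ell_i(\cdot,\vartheta_0)\},\qquad i\in I,$$

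with parameter $(c,\vartheta_0,\dots,\vartheta_{d+1})$. This is allowed because that parameter has dimension

$$(d+1)+(d+2)P<(d+2)(P+1)\le|I|.$$

Neither exceptional set depends on the anchors. Take $z$ outside both, with Assumptions 2 and 6 in force, and suppose that $\Gamma$ is a ridge for $(S,\mathbf a)$.

Choose $\vartheta_0,\dots,\vartheta_{d+1}\in\Gamma$ one at a time so that, for every $i\in I$,

$$1,\ \ell_i(\cdot,\vartheta_0),\ \dots,\ \ell_i(\cdot,\vartheta_{d+1})\quad\text{are linearly independent.} \tag{4}$$

At each stage, the values forbidden by sample $i$ form an exponential set. By Assumption 6, only countably many points of $\Gamma$ are forbidden. A connected set with more than one point is uncountable, so the choice is possible.

At these points $\Psi=0$, because $G$ is constant on $\Gamma$. The derivative of $\Psi$ in each $\vartheta_j$ vanishes, because $\nabla G=0$ on $\Gamma$. Only $\xi$ contributes to $D_w\Psi$, so its rank is at most $d<M$.

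Lemma S2 now gives $c\ne0$ with $c^TD_z\Psi=0$. For $i\in I$, the $z_i$ block of this equation says that $f_i$ has zero gradient at $z_i$. By (4), every $f_i$ is nonconstant. This contradicts Lemma S1.

Thus there is no ridge. The remaining claims follow from Theorem 4.1 and Pinsker's inequality. ∎

### 1.3 Proof of Theorem 4.3

Define $i_S=i_{\rm obs}+\sum_{k\notin S}i_{{\rm mis},k}$. This is $-\nabla^2G_{S,\mathbf a}(\theta)$ when all anchors equal $\theta$. Call a fixed point of EM *regular* if $i_S$ is nonsingular there for every $S$.

**Lemma S3.** *For almost every $z$, every fixed point of EM that is a local maximum is regular. If the samples are identically distributed, then for almost every $z$ all fixed points of EM are regular.*

*Proof.* First apply Lemma S2 to $\Psi=\nabla\mathcal L$ with $w=\theta$. At a stationary point with singular $i_{\rm obs}$, it gives $u\ne0$ such that $f_i=u^T\nabla\ell_i(\cdot,\theta)$ has zero gradient at $z_i$ for all $i$. Each $f_i$ has positive variance by Assumption 7, so it is nonconstant. Lemma S1 with $r=2P$ excludes this for almost every $z$. At a local maximum we therefore have $i_S\succeq i_{\rm obs}\succ0$.

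Now let all samples have log density $\ell$ and Fisher information $\mathcal I$. The matrix $i_\emptyset=i_{\rm com}$ is nonsingular by Assumption 7. For $S\ne\emptyset$, apply Lemma S2 to

$$\Psi=\big(\nabla\mathcal L(\theta),\,-v^Ti_S(\theta)v\big)\in\mathbb R^{P+1},\qquad w=(\theta,v).$$

Suppose that $\nabla\mathcal L(\theta)=0$ and $i_Sv=0$ with $v\ne0$. Then $\Psi=0$ and $D_v\Psi=0$, so $\operatorname{rank}D_w\Psi\le P$. We obtain $(u,c)\ne0$ such that

$$f=u^T\nabla\ell(\cdot,\theta)+c\,v^T\nabla^2\ell(\cdot,\theta)v$$

has zero gradient at every sample held by a worker in $S$.

The parameter $(\theta,v,u,c)$ has dimension $3P+1<(d+2)(P+1)$. Outside a null set, Lemma S1 therefore shows that $f$ is constant. As above, this forces $c\ne0$. Taking expectations identifies the constant as $-c\,v^T\mathcal Iv$.

Sum $f$ over all $n$ samples and use $\nabla\mathcal L(\theta)=0$. This gives $v^Ti_{\rm obs}v=n\,v^T\mathcal Iv>0$. Hence $v^Ti_Sv>0$, a contradiction. ∎

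For Scheme 1, write $\Lambda(s,u)=\sum_{t=s}^{u-1}\|\theta_{t+1}-\theta_t\|$.

**Lemma S4.** *Let $\hat\theta$ be regular. There are a ball $B$ around $\hat\theta$ and a constant $C$ with the following property. If all iterates and anchors at times $s,\dots,u$ lie in $B$, then*

$$\Lambda(s,u)\le C(\mathcal F_u-\mathcal F_s)^{1/2}. \tag{5}$$

*If in addition every worker reports during $[s,u)$, then*

$$|\mathcal F_u-\mathcal L(\hat\theta)|+\max_{s\le t\le u}\|\theta_t-\hat\theta\|^2\le C(\mathcal F_u-\mathcal F_s). \tag{6}$$

*Proof.* Constants may change from line to line, but they never depend on the sequence. For small $B$, with all arguments in $B$, we have three estimates.

First, $i_{\rm com}$ is positive definite, so $F(\mathbf a,\cdot)$ is uniformly strongly concave on $B$. By (3),

$$\|\theta_{t+1}-\theta_t\|^2\le C(\mathcal F_{t+1}-\mathcal F_t). \tag{7}$$

Second, $\Delta_k$ and its gradient vanish at $a=\theta$, so

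$$\Delta_k(a,\theta)\le C\|a-\theta\|^2,\qquad\|\nabla\Delta_k(a,\theta)\|\le C\|a-\theta\|. \tag{8}$$

Third, the implicit function theorem gives a stationary point $\bar\theta$ of $G=G_{S,\mathbf a}$ near $\hat\theta$. The Hessian of $G$ is uniformly close to the nonsingular matrix $-i_S$ there, so

$$\|\theta-\bar\theta\|^2+|G(\theta)-G(\bar\theta)|\le C\|\nabla G(\theta)\|^2. \tag{9}$$

We prove (5) by induction on the size of the set $S$ of workers that report during $[s,u)$. If $S$ is empty, then $s=u$. Otherwise cut the interval greedily into shortest blocks $[s_{l-1},s_l)$, $l=1,\dots,m$, in each of which all of $S$ reports, followed by a remainder.

The remainder involves fewer workers, and so does each block without its last iteration. Put $g_l=\mathcal F_{s_l}-\mathcal F_{s_{l-1}}$. The induction hypothesis and (7) give $\Lambda(s_{l-1},s_l)\le Cg_l^{1/2}$.

The anchors outside $S$ are constant, so $G$ and $\bar\theta$ are the same for all blocks. At time $s_l$, each anchor in $S$ is an iterate of block $l$, and so lies within $Cg_l^{1/2}$ of $\theta_{s_l}$. At that time, the definition of $F$ and the M step give

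$$\mathcal F_{s_l}=G-\sum_{k\in S}\Delta_k,\qquad\nabla G=\sum_{k\in S}\nabla\Delta_k .$$

Set $x_l=\mathcal F_{s_l}-G(\bar\theta)$. By (8) and (9),

$$\|\theta_{s_l}-\bar\theta\|^2+|x_l|\le Cg_l. \tag{10}$$

Thus $|x|\le(C+1)g_l$ on the interval $[x_{l-1},x_l]$, whose length is $g_l$. It follows that

$$\sum_lg_l^{1/2}\le(C+1)^{1/2}\int_{x_0}^{x_m}|x|^{-1/2}\,dx\le\{8(C+1)(x_m-x_0)\}^{1/2}.$$

Adding the remainder proves (5).

If all workers report during $[s,u)$, then $G=\mathcal L$ and $\bar\theta=\hat\theta$. By (5), the argument for (10) applies to the whole interval, and this gives (6). ∎

*Proof of part 1.* By Theorem 4.2 and Lemma S3, the iterates converge to a regular point $\hat\theta$. The anchors do too, by Assumption 4. Lemma S4 therefore applies from some time on, and (5) gives finite length.

Put $e_j=\mathcal L(\hat\theta)-\mathcal F_{r_j}\ge0$. For large $j$ and $t$, (6) gives $e_{j+1}\le C(e_j-e_{j+1})$ and $\|\theta_t-\hat\theta\|^2\le Ce_{R(t)}$. This proves the first bound in (2) with $\rho=\{C/(1+C)\}^{1/2}$.

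The second bound uses the classical maximum-norm argument (Bertsekas and Tsitsiklis, 1989). Differentiating $\nabla\Delta_k(a,a)=0$ shows that the mixed derivative of $\Delta_k$ is $-i_{{\rm mis},k}$. The implicit function theorem for the M step then gives

$$\theta_t-\hat\theta=\sum_ki_{\rm com}^{-1}i_{{\rm mis},k}(a_{t,k}-\hat\theta)+o(M_t),$$

where $M_t=\max_k\|a_{t,k}-\hat\theta\|_*$ and $\|x\|_*^2=x^Ti_{\rm com}x$. In this norm, each matrix $i_{\rm com}^{-1}i_{{\rm mis},k}$ has operator norm equal to its largest eigenvalue.

If the sum in (2) is at least one, there is nothing more to prove. Otherwise take $\rho'$ strictly between that sum and one. For large $t$ we have $\|\theta_t-\hat\theta\|_*\le\rho'M_t$. Hence $M_t$ is eventually nonincreasing and $M_{r_{j+1}}\le\rho'M_{r_j}$. Letting $\rho'$ decrease to the sum proves (2).

*Proof of part 2.* The set $\Phi$ of fixed points of EM in $\Theta_0$ is compact. Its points are regular, hence isolated, so $\Phi$ is finite. Choose $\eta$ so that each of their balls from Lemma S4 has radius greater than $2\eta$, and let $C$ serve for all of them.

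By compactness there is $\eta'\in(0,\eta)$ with the following property. If $\theta\in\Theta_0$ maximizes $F(\mathbf a,\cdot)$ and all anchors lie in $\Theta_0$ within $\eta'$ of $\theta$, then $\theta$ is within $\eta$ of $\Phi$. Take $\delta$ from Theorem 4.1 for the tolerance $\eta'$, and let $V=\max_{\Theta_0}\mathcal L-\min_{\Theta_0}\mathcal L$.

All but at most $2+2V/\delta$ rounds $[r_j,r_{j+1})$ satisfy $j\ge2$ and $\mathcal F_{r_{j+1}}-\mathcal F_{r_{j-1}}\le\delta$. For such a round, the iterates from time $r_{j-1}$ to $r_{j+1}$ are within $\eta'$ of each other. They include all anchors held at times $r_j,\dots,r_{j+1}$. They therefore lie within $2\eta$ of one $\hat\theta\in\Phi$, and (6) applies to the round.

Suppose that the round contains an iterate farther than $\epsilon$ from the stationary points. By (6), its gain $g=\mathcal F_{r_{j+1}}-\mathcal F_{r_j}$ satisfies $\epsilon^2\le Cg$, and

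$$\int_{\mathcal F_{r_j}}^{\mathcal F_{r_{j+1}}}\frac{dx}{\epsilon^2+|x-\mathcal L(\hat\theta)|}\ \ge\ \frac{g}{Cg+(C+1)g}=\frac1{2C+1}.$$

For a fixed $\hat\theta$, these integrals sum to at most $2\log(1+V/\epsilon^2)$. Summing over $\Phi$ completes the proof. ∎

## 2 Proofs for the examples in Sections 2 and 5

### 2.1 Proof of Proposition 2.1

Here $\Delta_k(a,\theta)=\{\mu_k(a)-\mu_k(\theta)\}^2/2$. Let $m_k=\mu_k(a_k)$ be the stored means. When workers $3,\dots,K$ report at $\theta_t$, the M step maximizes

$$\theta/16+m_1\mu_1(\theta)+m_2\mu_2(\theta)-(|\theta|-3)_+^3-\omega(\theta-\theta_t)^2/2 .$$

The functions $\mu_1,\mu_2$ and their second derivatives are bounded. For large $\omega\ge2$, this objective is therefore strictly concave for all anchors. With $e=1/16+m_1+m_2$, the update is

$$\theta_{t+1}=\theta_t+e/\omega$$

whenever this point lies in $[-2,2]$. The formula also holds on $[-3,3]$ while $m_1=m_2=0$, which is the case initially.

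While $e>0$, the iterates move right in equal steps. Let worker 1 report only at the last iterate strictly below $p_+=1-1/16-m_2$. Then $m_1$ becomes $\theta_t-1$, and $e$ becomes $\theta_t-p_+\in[-e/\omega,0)$.

While $e<0$, let worker 2 report only at the last iterate strictly above $p_-=-1-1/16-m_1$. Then $m_2$ becomes $\theta_t+1$, and $e$ becomes $\theta_t-p_-\in(0,|e|/\omega]$.

Each such report reverses the sign of $e$, at least halves $|e|$, and changes one mean by at most $2|e|$. By induction, $|m_1|+|m_2|\le1/4$ at all times. The turning points $1+m_1$ and $-1+m_2$ thus lie in $[3/4,5/4]$ and $[-5/4,-3/4]$, so the update formula remains valid.

Each passage is finite because $e\ne0$, and $e\to0$. The iterates therefore cross $[-3/4,3/4]$ infinitely often, while the steps and the changes in all stored means tend to zero. ∎

For the assumptions of Srivastava et al. (2018), note that $F=\mathcal L(\theta)-\frac12\sum_k\{m_k-\mu_k(\theta)\}^2$ is $C^2$ on $\mathbb R^{K+1}$ and has compact superlevel sets. On $[-2,2]$ we have $\mathcal L=\theta^2+\theta/16+1$, so $\mathcal L(\theta_t)$ does not converge.

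### 2.2 Proof of Proposition 5.1

In the mixed-effects model, give the free covariates a standard normal density, which does not affect DEM. Assumptions 1 and 5, and the moment identities in Assumption 7, follow from the explicit densities.

In each model the M step consists of weighted least squares, Gaussian covariance, or multinomial problems. For almost every data set the designs and scatter matrices have full rank. These problems then have unique maximizers with negative definite Hessians.

We can take $\phi=(\tau^{-2},\tau^{-2}\beta,\tau^{-2}D^{-1})$ in the first model and $\phi=(\Sigma^{-1},\Sigma^{-1}\mu,\mu^T\Sigma^{-1}\mu)$ in the second. In the third, $\phi$ lists the coefficients of the $J$ quadratics $\log\{\pi_jN(\cdot\,;\mu_j,\Sigma_j)\}$. Thus $d\le P+1$.

It remains to check Assumption 6 and positivity of the Fisher information. We use two algebraic facts. A finite-dimensional space of rational functions has a common denominator, and a nonzero polynomial has finitely many divisors up to scalars.

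**Linear mixed-effects models.** Let $E$ be exponential for sample $i$. The Hessian of $\ell_i$ in $y$ is $-\tau^{-2}(I+ZDZ^T)^{-1}$. As $\theta$ ranges over $E$, its entries have a common denominator $W(Z)$. Taking determinants shows that

$$\delta_D(Z)=\det(I+ZDZ^T)$$

divides $W^{n_i}$. We show that $\delta_D=\kappa\delta_{D'}$ implies $D=D'$, so that only finitely many values of $D$ occur in $E$.

Without an intercept, take $Z$ with one nonzero row $x^T$. Then $1+x^TDx=\kappa(1+x^TD'x)$ for all $x$, so $\kappa=1$ and $D=D'$.

With the intercept as first column, let $A$ be $n_iD$ with 1 added to its $(1,1)$ entry, and define $A'$ likewise. If all rows of $Z$ equal $x^T$, where $x_1=1$, then $\delta_D=x^TAx$. Hence $A=\kappa A'$. Next let the second column be $s$ times a unit vector orthogonal to the intercept, and let the later columns be zero. Then

$$\delta_D=A_{11}+s^2(A_{11}A_{22}-A_{12}^2)/n_i .$$

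The coefficient of $s^2$ is positive, and comparing it for $D$ and $D'$ gives $\kappa^2=\kappa$. Again $\kappa=1$ and $D=D'$.

For fixed $D$, the function $G_{S,\mathbf a}$ has the form $-c\log\tau^2-T(\beta)/(2\tau^2)$ plus a constant, where $c>0$ and $T$ is a strictly convex quadratic. It has at most one stationary point in $(\beta,\tau^2)$. So $E$ contains finitely many $(S,\mathbf a)$-fixed points.

For the Fisher information, write $\Sigma=\tau^2D$ and denote directional derivatives by dots. A direction with zero score has $X\dot\beta=0$ and $2\tau\dot\tau I+Z\dot\Sigma Z^T=0$ for all covariates. An admissible $Z$ of rank less than $n_i$ gives $\dot\tau=0$. Varying the rows of $Z$ and $X$ then gives $\dot\Sigma=0$ and $\dot\beta=0$.

**Multivariate $t$ models.** The gradient of $\ell$ in the observation $x$ is a fixed multiple of $\nabla_xT_\theta/T_\theta$, where

$$T_\theta(x)=\nu+(x-\mu)^T\Sigma^{-1}(x-\mu).$$

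This quadratic has no real zero, so it is irreducible over $\mathbb R$. On an exponential set, it must therefore divide a common denominator. Its minimum value $\nu$ fixes the scalar, so exponential sets are finite.

A direction with zero score makes $\dot T_\theta/T_\theta$ constant in $x$. Evaluating at $x=\mu$ shows that the constant is zero, so the direction is zero.

**Gaussian mixtures.** Write $g_\theta$ for the density. Recall that exponentials of polynomials with pairwise nonconstant differences are linearly independent over the polynomials. A directional derivative of $g_\theta$ is a sum of quadratics times distinct component densities. It vanishes only if every quadratic does, and then the direction is zero. So the Fisher information is positive definite.

Let $E$ be exponential. For $v\in\mathbb R^p$, the function $\zeta\mapsto g_\theta(\zeta v)$ is entire, of order at most two, and nonzero at the origin. Let $o_\theta(v,\zeta)$ be its order of vanishing at $\zeta\in\mathbb C$.

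Suppose that $\log g_\theta=\sum_jc_j\log g_{\vartheta_j}$. Differentiating along $v$, continuing analytically, and taking residues gives $o_\theta=\sum_jc_jo_{\vartheta_j}$. So the integer-valued functions $o_\theta$, $\theta\in E$, lie in a finite-dimensional space. Its elements are determined by their values at finitely many points. Hence only countably many functions $o_\theta$ occur.

Suppose that $o_\theta=o_{\theta'}$. By Hadamard's factorization theorem, two entire functions of order at most two with the same zeros differ by the exponential of a polynomial of degree at most two. So $\log(g_\theta/g_{\theta'})$ is such a polynomial on every line through the origin. It therefore equals its second-order Taylor polynomial $T$, and $g_\theta=e^Tg_{\theta'}$.

By linear independence, the weighted components of $g_\theta$ are $e^T$ times those of $g_{\theta'}$, up to a permutation. The conditional label probabilities thus agree up to that permutation.

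Two $(S,\mathbf a)$-fixed points with the same conditional label probabilities maximize the same function, so they coincide by Assumption 2. Each of the countably many functions $o_\theta$ therefore accounts for at most $J!$ fixed points. This verifies Assumption 6. ∎
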